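# Coarse Time-Expanded Graphs for Inflow-Dependent Transit Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quickest $s$-$t$-flow problem when the transit time of an arc is a non-decreasing, left-continuous function of its inflow rate and flow may wait at nodes. Köhler, Langkau, and Skutella gave a $(2+\epsilon)$-approximation by temporally repeated flows. Hall, Langkau, and Skutella later found an approximation scheme, in which the number of time layers grows at least linearly with the number of nodes. We introduce a time-expanded graph with only $O(\epsilon^{-3})$ layers. It yields a deterministic $(1+\epsilon)$-approximation in almost-linear time $m^{1+o(1)}\epsilon^{-O(1)}$ on networks with $m$ arcs, given unit-cost access to the transit time functions. The inflow rates are output as periodic patterns. We also determine the exact worst-case ratio of temporally repeated flows. It is $\mathrm e/(\mathrm e-1)\approx1.582$ in general and $2\sqrt{\mathrm e}/(2\sqrt{\mathrm e}-1)\approx1.435$ for concave transit time functions.

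*Subject classifications:* Networks/graphs: flow algorithms. Analysis of algorithms: approximation.

## 1 Introduction

A road becomes slower as more vehicles enter it. Routing models that account for this effect are much harder to optimize than ordinary network flows, and the networks of interest are large. We show that, in one established model of this kind, near-optimal $s$-$t$-routing reduces to a few ordinary minimum cost flow problems on a graph of nearly the original size, for any fixed accuracy. Throughout, $n$ and $m$ denote the numbers of nodes and arcs.

**Inflow-dependent transit times.** Flows over time go back to Ford and Fulkerson [8]. For constant transit times they proved the optimality of *temporally repeated flows*, which feed the paths of one static flow at constant rates.

Köhler, Langkau, and Skutella [10] let the transit time depend on the rate at which flow enters the arc. They relax this model by means of a *bow graph* and its time expansion, the *fan graph*. For the *quickest flow problem*, which asks to deliver a given demand as early as possible, they compute a temporally repeated flow within a factor $2+\epsilon$ of the optimum. The factor is $3/2+\epsilon$ for concave transit time functions. Their lower bounds for such flows are $\mathrm e^{1/\mathrm e}$ and $\sqrt2$, respectively.

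**Condensed time-expanded networks.** Hall, Langkau, and Skutella [9] proved the problem NP-hard and gave a fully polynomial time approximation scheme, which also covers several commodities and costs. To our knowledge this is the best approximation result so far. It builds on the condensed time-expanded networks of Fleischer and Skutella [6], in which transit times are rounded to a grid. Rounding errors add up along a path, so the number of layers grows at least linearly in $n$. The resulting static problem has size $\Omega(nm)$ even for fixed $\epsilon$, and it has coupling constraints in addition to the flow constraints.

**A coarse fan graph.** We use $O(\epsilon^{-3})$ layers, whatever the size of the network. Each transit time may be rounded up or down, and we ask that the two kinds of error roughly cancel on each arc in each layer. Individual paths may have large errors. Nevertheless, a static flow that is balanced in this sense can be smoothed into a feasible flow over time, and it can be found by $(\epsilon^{-1}\log m)^{O(1)}$ minimum cost flow computations.

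This gives our main result, Theorem 1: a deterministic $(1+\epsilon)$-approximation for the quickest $s$-$t$-flow problem in time $m^{1+o(1)}\epsilon^{-O(1)}$. The model is that of [10]. Transit time functions are non-decreasing, left-continuous, and accessed at unit cost; flow may wait at nodes; and the first-in-first-out property is not required. For fixed $\epsilon$, the running time is within a factor $m^{o(1)}$ of the time needed to read the network.

**Temporally repeated flows.** These flows remain attractive because of their simplicity. In Theorem 2 we close both gaps left in [10]. The ratios $2$ and $3/2$ drop to $\mathrm e/(\mathrm e-1)$ and $2\sqrt{\mathrm e}/(2\sqrt{\mathrm e}-1)$. Both are tight, and both are attained up to $\epsilon$ in strongly polynomial time.

**Related techniques.** We take from [9] the idea of letting the bows of an arc share its time, and from [6] the idea of averaging a flow over time shifts. For restricted shortest paths, Ashvinkumar [1] recently obtained near-linear time by measuring paths with random exponential clocks, which is similar in spirit to our two-sided rounding. Our static solver combines multiplicative weights [13] with the follow-the-regularized-leader method (see [14]). Related reductions from multicommodity to single-commodity flows appear in [4, 11].

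Section 2 fixes the model, and Section 3 introduces the coarse fan graph. Section 4 solves the static problem on it, and Section 5 derives the approximation scheme. Section 6 treats temporally repeated flows, and Section 7 concludes.

## 2 Preliminaries

**Definitions and notation.** We are given a directed graph $G=(V,E)$ with $m\ge2$ arcs and no isolated nodes, a source $s$, a sink $t$ reachable from $s$, and a demand $D>0$. Arc $e$ has a capacity $u_e>0$ and a non-decreasing, left-continuous transit time function $\tau_e:[0,u_e]\to\mathbb R_{\ge0}$.

A *flow over time* with horizon $T$ consists of measurable functions $f_e:[0,T)\to[0,u_e]$. Flow entering $e$ at time $\theta$ reaches the head at time $\theta+\tau_e(f_e(\theta))$, which must be at most $T$ if $f_e(\theta)>0$. At each node $v\ne s$ and at each time, the amount that has left $v$ must not exceed the amount that has arrived. For $v\neq s,t$ the two amounts must be equal at time $T$. The *value* of the flow is the net amount delivered to $t$. Let $T^*$ be the infimum of the horizons of flows of value at least $D$.

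Since waiting is allowed, conservation is preserved if flow enters an arc later or reaches its head earlier. We use this repeatedly.

**Input and output.** As in [10], we count an arithmetic operation and each of the following as one step: evaluating $\tau_e$, finding the largest rate whose transit time is at most a given number, and finding
$$\kappa_e:=\min\{\tau_e(x)+D/(mx): 0<x\le u_e\}.$$
For explicitly listed step functions, these operations need only one scan of the input followed by binary searches. The algorithm of Theorem 1 describes $f_e$ as a list of *periodic blocks*. Such a block is a time interval together with a step function that is repeated throughout it.

The following estimate is essentially [10, Lemma 6].

**Lemma 1.** *A number $L$ with $L\le T^*\le 2nmL$ can be computed in $O(m\log m)$ steps.*

*Proof.* Let $2L$ be the minimum of $\max_{e\in P}\kappa_e$ over all $s$-$t$-paths $P$. Moving the whole demand along a minimizing path, one arc after the other, takes time at most $2mL$ per arc. On the other hand, the arcs with $\kappa_e\ge2L$ contain an $s$-$t$-cut. A flow with horizon less than $L$ can use them only at rates below $D/(mL)$, so its value is less than $D$. □

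We use the theorem of van den Brand et al. [3, Theorem 1.1]: a minimum cost flow on $m$ arcs, with integral demands and capacities bounded by $U$ and integral costs bounded by $C$ in absolute value, can be computed deterministically in time $m^{1+o(1)}\log U\log C$.

## 3 A Time-Expanded Graph with Few Layers

In Sections 3–5, let $1/\epsilon$ be an integer of size at least $200$. Fix a trial horizon $T$, and choose the units of time and volume so that $T=\epsilon^{-3}$ and $D=1$. Put
$$W:=\epsilon^{-2},\qquad K:=T+W+1,\qquad \sigma:=1/(3n).$$
Note that $W=\epsilon T$ and $T=\epsilon W^2$.

### 3.1 Bows That Share an Arc

Consider the rates $x_i:=(1+\epsilon)^i\epsilon/(mT)$ for $i=0,\dots,B-1$, where $x_{B-1}$ is the first one that is at least $\epsilon$. Thus $B=O(\epsilon^{-1}\log(m/\epsilon))$.

Let $e$ be an arc that neither enters $s$ nor leaves $t$. For each $i$ with $x_i\le u_e$ and $\tau_e(x_i)\le T$, we create a parallel copy $a=(e,i)$, called a *bow*. It has rate $x_a:=x_i$ and length
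$$\ell_a:=\sigma\lfloor\tau_e(x_a)/\sigma\rfloor+3\sigma\ \ge\ \tau_e(x_a)+2\sigma. \tag{1}$$
Let $A_e$ be the set of bows of $e$. A *bow flow* $g$ is a flow over time on the bows, without capacities and with constant transit times $\ell_a$. Its *congestion* is the supremum of $\sum_{a\in A_e}g_a(\theta)/x_a$ over all $e$ and $\theta$.

The next lemma is a version of the time-sharing argument of [9].

**Lemma 2.** *Let $0<\mu\le1\le\lambda$. A bow flow with horizon $T'$, value at least $\mu$, and congestion at most $\lambda$ yields a flow over time $f$ in $G$ with value at least $1$ and horizon $\lambda T'/\mu$. If the $g_a$, $a\in A_e$, are step functions with $p$ breakpoints in total, then $f_e$ has $O(p+1)$ periodic blocks with at most $B+1$ steps per period.*

*Proof.* Let $\rho:=\lambda/\mu$. The rates $g'_a(\theta):=g_a(\theta/\rho)/\lambda$ form a flow for the transit times $\rho\ell_a$. It has horizon $\rho T'$, value at least $1$, and congestion at most $1$.

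Take the volume that enters bow $a\in A_e$ in $g'$ during a window $[j\sigma,(j+1)\sigma)$. Send it into $e$ during the next window at rate exactly $x_a$, serving the bows of $e$ in turn. By the congestion bound, this takes total time at most $\sigma$. The volume leaves no earlier than in $g'$. By (1), it arrives by time $(j+2)\sigma+\tau_e(x_a)\le j\sigma+\rho\ell_a$, hence no later than in $g'$. So $f$ is feasible. All windows between two consecutive breakpoints produce the same pattern. □

### 3.2 The Coarse Fan Graph

The *coarse fan graph* $G^C$ has nodes $v_k$ for $v\in V$ and $k=0,\dots,K$, and holdover arcs $(v_k,v_{k+1})$. For each bow $a$ from $v$ to $w$ and each integer $k\ge0$ with $k+\lfloor\ell_a\rfloor<K$, there is a further node $c=(a,k)$, called a *fork*. It has three arcs:

- the *entry arc* $(v_k,c)$;
- the *early arc* $(c,w_{k+\lfloor\ell_a\rfloor})$;
- the *late arc* $(c,w_{k+\lfloor\ell_a\rfloor+1})$.

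Let $Z=O(mBK)$ be the number of arcs and put $\xi:=x_0/Z$, so that $1/\xi$ is an integer. The entry arc of $(a,k)$ has capacity $\xi\lceil2x_a/\xi\rceil\le3x_a\le1$. All other arcs have capacity $1$. Let $Y$ be the set of feasible static $s_0$-$t_K$-flows of value $1$.

For $y\in Y$, write $y_c$, $y_c^-$, and $y_c^+$ for the flow on the entry, early, and late arc of fork $c=(a,k)$. Let $q_c:=\ell_a-\lfloor\ell_a\rfloor$. The early arc is too fast by $q_c$, and the late arc is too slow by $1-q_c$. The net time saved by rounding at $c$ is therefore
$$r_c(y):=q_cy_c^--(1-q_c)y_c^+=q_cy_c-y_c^+ .$$
We judge $y$ by the quantities
$$\operatorname{gain}(y):=\sum_c\max\{0,r_c(y)\},\qquad \operatorname{load}_{e,k}(y):=\sum_{a\in A_e}y_{(a,k)}/x_a ,$$
where missing forks contribute zero. Every load lies in $[0,3B]$.

We also need a seminorm. Give an arc $\alpha$ the weight $\omega_\alpha:=q_c$ if it is the early arc of $c$, the weight $1-q_c$ if it is the late arc of $c$, and the weight $0$ otherwise. Set $\|y\|:=\sum_\alpha\omega_\alpha|y_\alpha|$.

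**Observation 1.** *No cycle of $G^C$ contains a late arc. Every $y\in Y$ satisfies $\sum_cq_cy_c\le K+\operatorname{gain}(y)$ and $\|y\|\le2K+\operatorname{gain}(y)$.*

*Proof.* Assign height $k$ to $v_k$ and height $k+\lfloor\ell_a\rfloor$ to fork $(a,k)$. No arc descends, and late arcs climb by one. This gives the first claim and $\sum_cy_c^+\le K$. Now use $q_cy_c=r_c(y)+y_c^+$ and $\|y\|\le\sum_c(q_cy_c+y_c^+)$. □

The following lemma shows in which sense $G^C$ is a relaxation.

**Lemma 3.** *If $T>T^*$, there is $y^*\in Y$ with all loads at most $1+4\epsilon$, $\operatorname{gain}(y^*)\le2\epsilon W$, and $\|y^*\|\le3\epsilon W^2$.*

*Proof.* Let $f$ have horizon $T$ and value at least $1$. We first extract finitely many scheduled paths from $f$.

Assign the flow entering $e$ at time $\theta$ to the largest class $i\le B-1$ with $x_i\le f_e(\theta)$, and shorten its transit time to $\sigma\lfloor\tau_e(x_i)/\sigma\rfloor$. If $f_e(\theta)<x_0$, assign it to class $-1$ and give it transit time $0$. Class $-1$ has volume at most $mTx_0=\epsilon$ over all arcs.

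Summing each class over windows of length $\sigma$ gives a static flow in the ordinary time-expanded network with step $\sigma$, with parallel arcs for the classes and with inventories on the holdover arcs. Decompose this flow into paths and cycles. Discard the cycles and all paths that use class $-1$. In the remaining paths, replace closed subwalks in $G$ by waiting.

We obtain weighted *trips* of total weight at least $1-\epsilon$. Each trip is a simple $s$-$t$-path of bows $a_1,\dots,a_p$ with entry times $\theta_1,\dots,\theta_p\in\sigma\mathbb Z_{\ge0}$. With $\theta_{p+1}:=T$, these satisfy
$$\theta_i+\ell_{a_i}-3\sigma\le\theta_{i+1}.$$
In a class $i<B-1$ we have $f_e(\theta)\le(1+\epsilon)x_i$. Hence, for every arc $e$ and every $\theta\in\sigma\mathbb Z$,
$$\sum_{0\le i<B-1}\frac{\text{weight of the trips entering }(e,i)\text{ at time }\theta}{x_i}\le(1+\epsilon)\sigma. \tag{2}$$

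Pick a trip with probability proportional to its weight. Independently pick $U$ uniformly from $[0,W)$, and put $\vartheta_i:=\theta_i+3\sigma(i-1)+U$. Then $\vartheta_i+\ell_{a_i}\le\vartheta_{i+1}$ for $i<p$, and $\vartheta_p+\ell_{a_p}<K$. Thus the trip defines an $s_0$-$t_K$-path in $G^C$. It visits fork $(a_i,\lfloor\vartheta_i\rfloor)$, leaves it towards layer $\lfloor\vartheta_i+\ell_{a_i}\rfloor$, and otherwise uses holdover arcs. Let $y^*$ be the expected incidence vector of this path.

*Loads.* A given trip uses $e$ at most once, and it does so from layer $k$ with probability at most $1/W$. This probability is zero unless its entry time lies in $(k-W-1,k+1)$, an interval with at most $(W+2)/\sigma$ multiples of $\sigma$. Using (2) for the lower classes and $x_{B-1}\ge\epsilon$ for the top class, we get
$$\operatorname{load}_{e,k}(y^*)\le\frac{(1+\epsilon)(W+2)}{(1-\epsilon)W}+\frac1{\epsilon W}\le1+4\epsilon .$$
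In particular $y^*_{(a,k)}\le2x_a$, so $y^*\in Y$.

*Gain.* Fix a trip and an index $i$. Then $\vartheta_i$ is uniform on an interval $X$ of length $W$. The expected contribution to $r_c$ for $c=(a_i,k)$ is
$$\frac1W\Big(q_c\,\big|X\cap[k,k+1)\big|-\big|X\cap[k+1-q_c,k+1)\big|\Big).$$
If $X\cap[k,k+1)$ is empty or a final segment of $[k,k+1)$, of length $z$ say, this equals $(q_cz-\min\{z,q_c\})/W\le0$. There is at most one other $k$, namely the one whose interval contains the right end of $X$. It contributes at most $q_c/W\le\ell_{a_i}/W$.

The lengths along a trip sum to at most $K$, and the gain is convex. So $\operatorname{gain}(y^*)\le K/W\le2\epsilon W$. Finally, Observation 1 gives $\|y^*\|\le2K+2\epsilon W\le3T=3\epsilon W^2$. □

## 4 Computing a Balanced Static Flow

Call $y\in Y$ *balanced* if all its loads are at most $1+16\epsilon$ and $\operatorname{gain}(y)\le15\epsilon W$. We find such a flow by repeatedly raising the prices of high loads and of positive rounding gains. A fixed convex cost, a piecewise linear analogue of entropy, keeps the flow from reacting too strongly to each price change.

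Let $b_0:=0$ and $b_{i+1}:=b_i+\xi(1+\lfloor b_i/(W\xi)\rfloor)$. These numbers are multiples of $\xi$, and
$$b_i/W<b_{i+1}-b_i\le b_i/W+\xi. \tag{3}$$
The least $I$ with $b_I>1$ is thus $O(W\log(1/\xi))$. Let $h$ be the convex function that vanishes on $(-\infty,0]$ and has slope $i$ on $[b_i,b_{i+1}]$. Define $R(y):=\sum_\alpha\omega_\alpha h(y_\alpha)$. Then $0\le R(y)\le I\|y\|$ on $Y$.

**Lemma 4.** *Let $\Psi$ be the sum of $R$ and an affine function, and let $y$ minimize $\Psi$ over $Y$. Then for all $z\in Y$,*
$$\Psi(z)\ge\Psi(y)+\|z-y\|-\|y\|/W-1 .$$

*Proof.* By the optimality condition for convex functions, there are subgradients $\gamma_\alpha$ of $h$ at $y_\alpha$ with the following property: $y$ remains a minimizer when each $h(z_\alpha)$ is replaced by its tangent $h(y_\alpha)+\gamma_\alpha(z_\alpha-y_\alpha)$.

By (3), the nearest point $b_i$ strictly to the right of $y_\alpha$ is within distance $y_\alpha/W+\xi$. The same holds on the left if $y_\alpha>0$. Beyond these points, within $[0,\infty)$, the slope of $h$ differs from $\gamma_\alpha$ by at least $1$. So $h(z_\alpha)$ exceeds the tangent by at least $|z_\alpha-y_\alpha|-y_\alpha/W-\xi$. Multiply by $\omega_\alpha$, sum over all arcs, and use $Z\xi\le1$. □

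Let $J$ consist of all pairs $(e,k)$ and one extra index whose load is defined to be the constant $1$. Set
$$N:=W\big(I+3B\lceil\log_2|J|\rceil\big)=O(\epsilon^{-4}\log^2(m/\epsilon)).$$
For $j=1,\dots,N$, perform the following steps.

1. Let $\pi^j$ be the probability distribution on $J$ in which $\pi^j_\beta$ is proportional to $\prod_{i<j}\big(1+\epsilon\operatorname{load}_\beta(y^i)/(3B)\big)$.
2. The function $W\sum_\beta\pi^j_\beta\operatorname{load}_\beta(y)+\|y\|/W$ is affine on $Y$. Round the coefficient of each variable up to a multiple of $\xi$, and call the result $C_j(y)$. On $Y$, the rounding adds at most $1$.
3. Compute a minimizer $y^j\in Y$ of $\Psi_j:=R+\sum_{i\le j}C_i+\sum_{i<j}\Gamma_i$.
4. Define the linear function $\Gamma_j(y):=\sum_{c:\,r_c(y^j)>0}r_c(y)$.

**Lemma 5.** *If $T>T^*$, the average $\bar y$ of $y^1,\dots,y^N$ is balanced.*

*Proof.* By the definitions, for $y,z\in Y$,
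$$\Gamma_j(y^j)=\operatorname{gain}(y^j),\qquad \Gamma_j(y)\le\operatorname{gain}(y),\qquad |\Gamma_j(z)-\Gamma_j(y)|\le\|z-y\|.$$
Put $\lambda_j:=\sum_\beta\pi^j_\beta\operatorname{load}_\beta(y^j)$, $\Omega_j:=\min_Y(\Psi_j+\Gamma_j)$, and $\Omega_0:=\min_YR\ge0$. Lemma 4 gives
$$\Omega_j\ \ge\ \Psi_j(y^j)+\operatorname{gain}(y^j)-\|y^j\|/W-1\ \ge\ \Omega_{j-1}+W\lambda_j+\operatorname{gain}(y^j)-1 ,$$
where the second step uses $\Psi_j(y^j)\ge\Omega_{j-1}+C_j(y^j)$.

For an upper bound we evaluate at the flow $y^*$ of Lemma 3. Since $N\ge WI$, we have $R(y^*)\le N\|y^*\|/W$. Therefore
$$\Omega_N/N\le W(1+4\epsilon)+2\|y^*\|/W+1+\operatorname{gain}(y^*)\le W(1+12\epsilon)+1 .$$
Combining the two bounds and using convexity of the gain yields
$$\frac1N\sum_j\lambda_j+\frac{\operatorname{gain}(\bar y)}W\le1+12\epsilon+\frac2W\le1+13\epsilon. \tag{4}$$

After $N$ rounds, the products in Step 1 sum to at most $|J|\exp(\epsilon\sum_j\lambda_j/(3B))$. Since $\ln(1+z)\ge(1-\epsilon)z$ on $[0,\epsilon]$, the product for $\beta$ is at least $\exp((1-\epsilon)\epsilon N\operatorname{load}_\beta(\bar y)/(3B))$. With $N\ge3BW\ln|J|$ we obtain
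$$\frac1N\sum_j\lambda_j\ge(1-\epsilon)\operatorname{load}_\beta(\bar y)-\epsilon .$$
By (4), every $\beta\in J$ therefore satisfies
$$(1-\epsilon)\operatorname{load}_\beta(\bar y)+\operatorname{gain}(\bar y)/W\le1+14\epsilon .$$
This bounds all loads by $1+16\epsilon$. For the extra index it gives $\operatorname{gain}(\bar y)\le15\epsilon W$. □

**Implementation.** Step 3 is an ordinary minimum cost flow problem once each early and each late arc is replaced by at most $I$ parallel arcs, one for each linear piece of $h$. The network then has
$$O(ZI)=O(m\epsilon^{-6}\log^2(m/\epsilon))$$
arcs. Capacities are multiples of $\xi$ and costs are multiples of $\xi\sigma$. After scaling, they are integers of absolute value $(m/\epsilon)^{O(1)}$. We take integral optima, so the entries of $\bar y$ are multiples of $\nu:=\xi/N$.

One more minimum cost flow computation minimizes $\sum_\alpha y_\alpha$ over all $y\in Y$ with $y\le\bar y$. The result has acyclic support, and its entries can again be taken to be multiples of $\nu$. Since $\bar y-y$ is a non-negative circulation, the flow on late arcs is unchanged by Observation 1. Hence no load and no $r_c$ increases, and $y$ is balanced if $\bar y$ is.

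## 5 An Approximation Scheme with Almost-Linear Running Time

We now return to continuous time. Each static flow value is spread over about $2W$ time units. At this scale the errors of early and late arcs nearly cancel, and the remaining violation of flow conservation can be removed by deleting a little flow.

**Lemma 6.** *Let $y$ be balanced, with acyclic support and entries that are multiples of $\nu$. In $m(\epsilon^{-1}\log m)^{O(1)}$ steps one can compute a bow flow with horizon $K+2W$, value at least $1-18\epsilon$, and congestion at most $1+16\epsilon$. Its rates are step functions with $O(K)$ breakpoints each.*

*Proof.* Let $\varphi(\theta)$ be the probability that two independent uniform elements of $\{0,\dots,W-1\}$ have sum $\lfloor\theta\rfloor$. This is a probability density that is positive exactly on $[0,2W-1)$. It satisfies
$$\varphi\le\frac1W,\qquad\sum_{k\in\mathbb Z}\varphi(\theta-k)=1,\qquad|\varphi(\theta)-\varphi(\theta')|\le\frac1{W^2}\ \text{ for }|\theta-\theta'|\le1. \tag{5}$$
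Let $\Phi$ be its distribution function.

*Smoothing.* Give the holdover arcs of $G^C$ transit time $1$, the entry arc of $(a,k)$ transit time $\ell_a$, and early and late arcs transit time $0$. An arc $\alpha$ leaving a node $v_k$ receives inflow rate $y_\alpha\varphi(\theta-k)$. So does an early or late arc $\alpha$ entering a node $v_k$. All flow arrives by time $K+2W$. Conservation holds with equality at every $v_k$ other than $s_0$ and $t_K$.

Consider a fork $c=(a,k)$ at time $\theta$. Put $\vartheta:=\theta-k-\lfloor\ell_a\rfloor$ and $\Delta:=\Phi(\vartheta)-\Phi(\vartheta-1)$. By (5), $\Delta\le1/W$, and $\varphi\le\Delta+W^{-2}$ on $[\vartheta-1,\vartheta]$. The amount that has left $c$ minus the amount that has arrived is thus
$$\begin{aligned}
y_c^-\Phi(\vartheta)+y_c^+\Phi(\vartheta-1)-y_c\Phi(\vartheta-q_c)
&=y_c\big(\Phi(\vartheta)-\Phi(\vartheta-q_c)\big)-y_c^+\Delta\\
&\le r_c(y)\Delta+q_cy_c/W^2\\
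&\le \max\{0,r_c(y)\}/W+q_cy_c/W^2=:d_c .
\end{aligned}$$
Set $d_z:=0$ for all other nodes $z$. By Observation 1,
$$\sum_zd_z\le\frac{\operatorname{gain}(y)}W+\frac{K+\operatorname{gain}(y)}{W^2}\le17\epsilon. \tag{6}$$

*Trimming.* We work in the support of $y$ and call the nodes other than $s_0$ and $t_K$ *inner*. Cut the flow on each arc into consecutive *packets* of volume $\nu$. A packet *departs* when its first particle enters the arc, and it *arrives* when its last particle reaches the head. At an inner node $z$ and at any time, the number of departures exceeds the number of arrivals by at most
$$n_z:=\lfloor d_z/\nu\rfloor+\deg(z).$$

First visit the inner nodes in topological order. If $p$ packets entering $z$ have been deleted, delete the $p+n_z$ packets that depart from $z$ first, or all of them if there are fewer. Afterwards, departures never outnumber arrivals at $z$. Each inner node deletes at most $n_z$ more outgoing packets than it has lost incoming ones. Summing over the inner nodes and using (6), the volume lost at $t_K$ is at most
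$$\nu\sum_zn_z\le17\epsilon+2Z\nu\le18\epsilon .$$

Then visit the inner nodes in reverse order. If $p$ packets still leave $z$, keep only the first $p$ of the surviving packets that arrive at $z$. Departures still never outnumber arrivals, and the totals are now equal. This pass deletes nothing from arcs entering $t_K$. We have obtained a flow over time in $G^C$ of value at least $1-18\epsilon$.

*Projection.* Let $g_a$ be the sum of the remaining rates on the entry arcs of the forks $(a,k)$. Regard flow as waiting at $v$ if it is at a copy of $v$, on a holdover arc of $v$, or at a fork of a bow with head $v$. Then $g$ is a bow flow of the same value. By (5),
$$\sum_{a\in A_e}g_a(\theta)/x_a\le\sum_k\operatorname{load}_{e,k}(y)\,\varphi(\theta-k)\le1+16\epsilon .$$

The surviving packets on an arc are consecutive, so we store only the first and the last index. In particular, $g_a$ has at most two non-integral breakpoints per fork. Departure and arrival times are rationals with denominators $(m/\epsilon)^{O(1)}$. The cut-off at a node can therefore be found by $O(\log(m/\epsilon))$ bisection steps over time, each counting packets on the incident arcs. Ties are broken arbitrarily. This gives the stated running time. □

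The procedure for one trial horizon is summarized in Figure 1.

> 1. Rescale the instance, and construct the bows and the graph $G^C$.
> 2. Reject if $Y$ is empty. Otherwise run the $N$ rounds of Section 4.
> 3. Reject if the average flow is not balanced. Otherwise remove its cycles.
> 4. Smooth and trim it to obtain a bow flow (Lemma 6).
> 5. Stretch time and let the bows of each arc take turns (Lemma 2).
>
> **Fig. 1.** The algorithm for a trial horizon $T$.

**Theorem 1.** *Consider the quickest $s$-$t$-flow problem with non-decreasing, left-continuous inflow-dependent transit times and storage at nodes, with input and output as in Section 2. For every $0<\epsilon<1$, a flow over time of value at least $D$ and horizon at most $(1+\epsilon)T^*$ can be computed deterministically in time $m^{1+o(1)}\epsilon^{-O(1)}$.*

*More precisely, the algorithm solves $O(\epsilon^{-4}\log^3(m/\epsilon))$ minimum cost flow problems, each with $O(m\epsilon^{-6}\log^2(m/\epsilon))$ arcs and integer data bounded by $(m/\epsilon)^{O(1)}$. It takes $m(\epsilon^{-1}\log m)^{O(1)}$ further steps.*

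*Proof.* First let $\epsilon$ be as in Section 3. By Lemmas 3 and 5, every trial horizon $T>T^*$ is accepted. By Lemmas 6 and 2, every accepted $T$ yields a flow of value at least $D$ with horizon
$$\frac{1+16\epsilon}{1-18\epsilon}\,(K+2W)\le\frac{(1+16\epsilon)(1+4\epsilon)}{1-18\epsilon}\,T\le(1+50\epsilon)T .$$

Consider the candidates $(1+\epsilon)^iL$, from $L$ up to the first one above $2nmL$. Bisection finds, in $O(\log(m/\epsilon))$ trials, an accepted candidate whose predecessor is $L$ or was rejected. In either case the predecessor is at most $T^*$. The resulting horizon is at most $(1+\epsilon)(1+50\epsilon)T^*$, so it suffices to run the algorithm with $\epsilon$ reduced by a constant factor.

Each trial solves at most $N+1$ minimum cost flow problems of the stated size. The time bound now follows from [3]. □

After $L$ has been computed, the input numbers are only rescaled, compared, and rounded within a polynomial range. All other numbers have $(\epsilon^{-1}\log m)^{O(1)}$ bits. The algorithm is thus strongly polynomial in the same sense as that of [10].

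## 6 Tight Results for Temporally Repeated Flows

Let $y$ be a feasible static $s$-$t$-flow in $G$ of value $|y|$ with a path decomposition $(y_P)$. Suppose that $\tau_P:=\sum_{e\in P}\tau_e(y_e)\le T$ for all its paths. The *temporally repeated flow* of [10] feeds $P$ at rate $y_P$ during $[0,T-\tau_P)$. The inflow rate of arc $e$ never exceeds $y_e$, and flow that crosses $e$ in less than $\tau_e(y_e)$ time waits at the head for the difference. This flow has horizon $T$ and value
$$T|y|-S(y),\qquad\text{where }S(y):=\sum_e\tau_e(y_e)y_e. \tag{7}$$

**Theorem 2.** *For non-decreasing, left-continuous transit time functions, let $\rho:=\mathrm e/(\mathrm e-1)$. If all of them are also concave, let $\rho:=2\sqrt{\mathrm e}/(2\sqrt{\mathrm e}-1)$ instead. For every $0<\epsilon<1$, a temporally repeated flow of value at least $D$ and horizon at most $(\rho+\epsilon)T^*$ can be computed in $(m/\epsilon)^{O(1)}$ steps. In both cases there is an instance on which every temporally repeated flow of value at least $D$ has horizon at least $\rho T^*$.*

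The algorithm of [10] repeats the static flow that is optimal in the bow graph for one particular horizon. We gain by also trying the flows that are optimal for smaller horizons.

We use the following consequence of [10, Observation 2 and Lemma 1] and the optimality theorem of Ford and Fulkerson [7, 8]. If the transit times are non-decreasing, left-continuous step functions $\tau^s_e$ and demand $D$ can be met within time $T$, then some acyclic static $s$-$t$-flow $y$ satisfies
$$T|y|-\sum_e\int_0^{y_e}\tau^s_e(x)\,dx\ge D. \tag{8}$$
The sum of integrals is the potential of Beckmann, McGuire, and Winsten [2].

Put $\delta:=\epsilon L/n$ and $\hat T:=(1+2\epsilon)T^*$. We call the numbers $\delta(1+\epsilon)^i$, for $i=0,1,\dots$ up to the first one above $6nmL\ge\hat T$, *levels*. Lower the capacities to exclude rates whose transit time exceeds the top level, deleting arcs with no remaining rate. This does not change $T^*$. Let $\hat\tau_e(x)$ be $\tau_e(x)$ rounded up to a level. It is a left-continuous step function with $\tau_e\le\hat\tau_e\le(1+\epsilon)\tau_e+\delta$.

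For $\theta\ge0$, define
$$M(\theta):=\max_y\Big(\theta|y|-\sum_e\int_0^{y_e}\hat\tau_e(x)\,dx\Big),$$
where $y$ ranges over feasible static $s$-$t$-flows, and let $y^\theta$ be an acyclic maximizer. The function $M$ is convex, $M(0)=0$, and $|y^\theta|$ is a subgradient at $\theta$. Hence $|y^\theta|$ is non-decreasing in $\theta$, and $M(\theta)=\int_0^\theta|y^\vartheta|\,d\vartheta$.

**Lemma 7.** *We have $M(\hat T)\ge D$. If $|y^\theta|>0$, then repeating $y^\theta$ meets the demand within horizon $\theta+D/|y^\theta|$. If all $\tau_e$ are concave and $M(\theta)\ge D/2$, it also does so within horizon $2\theta$.*

*Proof.* Apply (8) to $\tau^s_e:=(\hat\tau_e-\delta)/(1+\epsilon)$, which lies between $0$ and $\tau_e$, and to $T$ slightly above $T^*$. An acyclic flow satisfies $\sum_ey_e\le n|y|$, so we get $M((1+\epsilon)T+n\delta)\ge D$. Letting $T$ decrease to $T^*$ proves the first claim.

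Every $s$-$t$-path $P$ in the support of $y^\theta$ has $\sum_{e\in P}\hat\tau_e(y^\theta_e)\le\theta$. Otherwise, by left-continuity, removing a little flow from $P$ would increase the objective. Thus $\tau_P\le\theta$ and $S(y^\theta)\le\theta|y^\theta|$. The second claim follows from (7).

A non-negative concave function satisfies $x\tau_e(x)\le2\int_0^x\tau_e\le2\int_0^x\hat\tau_e$. In the concave case we therefore have $S(y^\theta)\le2(\theta|y^\theta|-M(\theta))$. By (7), the value for horizon $2\theta$ is at least $2M(\theta)$. □

*Proof (of Theorem 2).* For each level $\theta$, compute $y^\theta$ by a strongly polynomial minimum cost flow algorithm [12], using one parallel arc for each step of $\hat\tau_e$. If $|y^\theta|>0$, repeat it with horizon $\max\{\theta,(D+S(y^\theta))/|y^\theta|\}$. Output the flow with the smallest horizon $H$, and put $Q:=(H-2\delta)/(1+\epsilon)$.

For each $\theta\in[0,\hat T]$ there is a level between $\theta$ and $(1+\epsilon)\theta+\delta$. Applying Lemma 7 at that level and using monotonicity gives
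$$Q\le\theta+D/|y^\theta|, \tag{9}$$
where $D/0=\infty$. In the concave case it also gives
$$Q\le2\theta\quad\text{whenever }M(\theta)\ge D/2. \tag{10}$$

We claim that $Q\le\rho\hat T$, and may assume $Q>\hat T$. By (9),
$$D\le M(\hat T)\le\int_0^{\hat T}\frac{D}{Q-\theta}\,d\theta=D\ln\frac{Q}{Q-\hat T}.$$
Hence $Q\le\mathrm e\hat T/(\mathrm e-1)$, and in particular $Q/2<\hat T$. In the concave case, (10) and continuity imply $M(Q/2)\le D/2$. Therefore
$$D\le\frac D2+\int_{Q/2}^{\hat T}\frac{D}{Q-\theta}\,d\theta=\frac D2+D\ln\frac{Q}{2(Q-\hat T)},$$
which gives $Q-\hat T\le Q/(2\sqrt{\mathrm e})$. This proves the claim. So $H\le(\rho+O(\epsilon))T^*$, and rescaling $\epsilon$ yields the upper bound. The two examples below complete the proof. □

**Lower bounds.** Let $D=1$, and take a single arc from $s$ to $t$ with capacity $4$ and one of the transit time functions
$$\tau_1(x):=\begin{cases}0&x\le1,\\1-1/x&x>1,\end{cases}\qquad\qquad\tau_2(x):=\begin{cases}x/4&x\le2,\\1-1/x&x>2.\end{cases}$$
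The second function is concave. Both satisfy $\tau_i(x)+1/x\ge1$, so every temporally repeated flow needs horizon at least $1$.

Now fix a horizon $T$ and use, at each time $\theta$, the largest rate whose transit time is at most $T-\theta$. For $\tau_1$ with $T=1-1/\mathrm e$, and for $\tau_2$ with $T=1-1/(2\sqrt{\mathrm e})$, this delivers
$$\int_0^T\frac{d\vartheta}{1-\vartheta}=1\qquad\text{and}\qquad\int_0^{1/2}4\vartheta\,d\vartheta+\int_{1/2}^T\frac{d\vartheta}{1-\vartheta}=1$$
units of flow, respectively. In both cases $T^*\le1/\rho$.

The constant $\mathrm e/(\mathrm e-1)$ is also known from the price of anarchy in the fluid queueing model [5], which is a different model of congestion.

## 7 Concluding Remarks

The coarse fan graph shows that the time resolution needed for a near-optimal quickest flow depends only on the desired accuracy. Since minimum cost flows are used as a black box, any faster algorithm for them carries over to Theorem 1. We have not tried to optimize the dependence on $\epsilon$, which is a polynomial of high degree, and we make no claim about practical performance.

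Our results concern one source and one sink; the scheme of [9] remains more general in allowing several commodities and a cost bound. Like the flows in [9], those of Theorem 1 switch rapidly between rates and may let flow overtake on an arc. It would be interesting to know whether an approximation scheme exists when overtaking, or waiting at intermediate nodes, is forbidden.
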